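# Minimax Limits of Transfer Inference for High-dimensional Homoscedastic Quantile Regression with Distribution Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $K$ studies of size $n$ share one regression coefficient, one hopes to estimate it at the root-$N$ rate, where $N=Kn$. Bai, Zhang, Yang and Zhu reach this rate in high-dimensional quantile regression under growth conditions that force $K=o(n^{1/3})$. We show how far such conditions can be relaxed when the covariates are well-conditioned Gaussian vectors and the errors, possibly heavy-tailed, are independent of them. Suppose that the target vector is $s$-sparse, that the source contrasts have $\ell_1$-norm at most $h\le(\log p)^{-1/2}$, and that in each study the covariate of interest has a $t$-sparse projection on the others. Let $\rho^2=s\log p/N$ and $\eta^2=t\log p/n$ be small. We construct an estimator, which uses $(s,t,h)$ and is not polynomial-time, with error of order

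$$
N^{-1/2}+\min\Big\{\eta^2,\ h\sqrt{\log p/n}+\min\big(\rho^2,\ \eta^2/\sqrt K+\eta^2\rho+\eta\rho^2\big)\Big\}.
$$

If $\max(s^2,Kt^2)\le p^{1-\nu}$ for a fixed $\nu>0$, we prove a matching lower bound, apart from a factor of at most $\sqrt{\log p}$ in a window around $s=t\sqrt K$. Covariate shift alone therefore changes the minimax rate, and it creates two unavoidable third-order terms. Outside the window, we obtain necessary and sufficient conditions for root-$N$ confidence intervals.

*Keywords:* Knowledge transfer; Minimax lower bound; Covariate shift; Orthogonal debiasing; Third-order bias.

## 1 Introduction

Transfer learning uses related source studies to sharpen the analysis of a target study. In sparse regression, minimax theory describes its benefit for estimating the whole coefficient vector (Li et al., 2022; Tian and Feng, 2023; Li et al., 2024). Less is known about a single coefficient, which is the usual object of a test or a confidence interval.

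We work in the framework of Bai et al. (2024). There are $K$ independent studies, the first of which is the target. Each consists of $n$ i.i.d. observations from

$$
y_i^{(k)}=(x_i^{(k)})^\top w_k+\epsilon_i^{(k)},\qquad w_k=\beta+\delta_k\in\mathbb R^p,\qquad \delta_1=0, \tag{1}
$$

where the error has $\tau$-th quantile zero. Write $x=(d,z^\top)^\top$, with $d$ the first covariate. The parameter of interest is the coefficient $\alpha$ of $d$, which is common to all studies.

**Three types of distribution shift.** *Parameter shift* is the presence of the contrasts $\delta_k$; we assume $\|\beta\|_0\le s$ and $\|\delta_k\|_1\le h$. *Residual shift* means that the error law depends on $k$. *Covariate shift* means that the covariance matrix $\Sigma_k$ of $x^{(k)}$ depends on $k$. In particular, each study has its own projection

$$
d=z^\top\theta_k+v,\qquad \mathbb E[zv]=0,\qquad \|\theta_k\|_0\le t. \tag{2}
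$$

Bai et al. estimate every $\theta_k$, add up the orthogonal scores of Belloni et al. (2019), and prove root-$N$ normality in their Theorem 4. With equal sample sizes and contrasts of norm $h$, their first growth condition reads

$$
s\log p/N+h\sqrt{\log p/n}=o(N^{-1/2}). \tag{3}
$$

Their second growth condition implies $(s\log p/n)^{1/3}=o(N^{-1/4})$ for every choice of bandwidths, and hence $K=o(n^{1/3})$. Their lower bound concerns the whole vector $\beta$ and does not say whether these restrictions are needed. This leads to our question:

> *How accurately can a shared coefficient be estimated when every study has its own sparse projection, and when is root-$N$ inference possible?*

For one study the answer is known. Under sparsity of $\beta$ the rate is $n^{-1/2}+s\log p/n$ (Cai and Guo, 2017; see also Ren et al., 2015). Under sparsity of the projection it is $n^{-1/2}+t\log p/n$ (Bradic et al., 2022). Javanmard and Montanari (2018) and Bellec and Zhang (2022) show that debiased Lasso estimators can exploit the smaller of the two sparsities. For several studies, Chakraborty and Maity (2026) examine the cost of adaptation in estimation, and Meng and Li (2026) consider honest inference with heterogeneous sources. We know of no earlier minimax rate for a shared sparse regression with study-specific sparse projections.

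An example shows that the single-study theory does not suggest the answer. Take $h=0$, $t=1$, $s=K=n^3$ and $p=n^7$. If the studies are identically distributed, the rate is $N^{-1/2}=n^{-2}$. Under covariate shift, the usual bound for an orthogonal score is the product of the two nuisance errors, which is $\log p/n$. Our theorems show that the minimax rate is $(\log p/n)^{3/2}$.

We make three contributions, for Gaussian covariates and errors independent of them. First, we prove a lower bound that contains a term of order $\min(s,t\sqrt K)\log p/N$ and two third-order terms. Second, we construct an estimator that attains the bound without moment assumptions on the errors. The match is up to constants, except for a factor of at most $\sqrt{\log p}$ near $s=t\sqrt K$. Third, we deduce when root-$N$ intervals exist. The lower bound carries over to every larger model, including that of Conditions 1–3 in Bai et al. The upper bound does not cover their heteroscedastic errors or sub-Gaussian designs.

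Section 2 presents the estimator and the two bounds. Section 3 treats confidence intervals, and Section 4 lists open points. All proofs are in Section 5.

## 2 Minimax Estimation under Distribution Shift

Throughout, $p\ge3$, $s\ge2$, $t\ge1$, and

$$
L=\log p,\qquad \rho^2=\frac{sL}{N},\qquad \eta^2=\frac{tL}{n},\qquad \zeta^2=h\sqrt{\frac Ln}.
$$

The rate in the abstract is $R=\min(R_1,R_2,R_3)$, where

$$
R_1=N^{-1/2}+\zeta^2+\rho^2,\qquad R_2=N^{-1/2}+\eta^2,\qquad R_3=N^{-1/2}+\zeta^2+\frac{\eta^2}{\sqrt K}+\eta^2\rho+\eta\rho^2 .
$$

We write $\mathbf e_j$ for the coordinate vectors and $\|\cdot\|_{\psi_1}$ for the sub-exponential Orlicz norm. Let $U_m$ be the set of $m$-sparse vectors in the Euclidean unit ball. Put $\|a\|_{(m)}=\sup_{u\in U_m}u^\top a$ and $\mathcal B=\operatorname{conv}(U_s)$. Taking a $1/2$-net on each support gives a finite symmetric set $\mathcal N_m\subset U_m$ with

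$$
\log|\mathcal N_m|\le CmL,\qquad U_m\subset2\operatorname{conv}(\mathcal N_m). \tag{4}
$$

For a tuple of matrices $A=(A_1,\dots,A_K)$, define

$$
\|A\|_*=\sup_{u\in\mathcal B}\frac1K\sum_k\|A_ku\|_{(2t)} .
$$

### 2.1 Methodology for the Three Types of Shift

**Residual Shift.** Within each study, pair the observations and replace each pair by its difference divided by $\sqrt2$. For Gaussian covariates and independent errors, this preserves $w_k$ and the covariate law, and it makes the errors symmetric. We then use the loss $\Psi=\log\cosh$ and its bounded score $\psi=\tanh$.

The differences in each study are split into four equal folds. In this subsection and in Sections 5.1–5.2, $n$ and $N=Kn$ denote the sizes of one fold, which changes the rates only by constants. A sum $\sum_i$ runs over the $N$ observations of a fold, and inside it $k$ is the study of observation $i$.

**Parameter Shift.** The error of our pilot estimator has a sparse part common to all studies and an $\ell_1$-small part specific to each. The debiasing weights must balance both, at different accuracies. We use two families of test sequences $(u_1,\dots,u_N)$:

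- $\mathcal T_1$ consists of the constant sequences with value in $\mathcal N_{2s}$.
- $\mathcal T_2$ consists of the sequences that are constant within each study and take values in $\{\pm\mathbf e_j\}$.

Given vectors $b_i$, matrices $H_i$ and a level $\lambda$, Lemma 1 in Section 5.1 defines bounded *balancing vectors* $g_i$. Each depends only on earlier observations, and $\sum_iu_i^\top(b_i-H_ig_i)$ is small for every test sequence.

The rule is an instance of Blackwell's (1956) approachability with an exponential potential (Cesa-Bianchi and Lugosi, 2006; Noarov et al., 2023). Sequential debiasing weights were used for adaptive designs by Deshpande et al. (2018).

**Covariate Shift.** If the regression vector is estimated with error $D$, the bias of the orthogonal score is governed by the terms $(\theta_k-\hat\theta_k)^\top(\Sigma_kD)_{-1}$. We therefore want $\Sigma_kD$ to be small in all sparse directions. These are linear functionals of $D$, and each can be estimated from all $N$ observations, which gains a factor $\sqrt K$. Their loadings involve the unknown $\Sigma_k$, and replacing these by surrogates produces the third-order terms. Bradic et al. (2022) refit a nuisance vector to match one debiased functional; Step 3 below matches exponentially many.

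**Algorithm 1.** The inputs are the data, $(s,t,h)$, the constant $M$ of Section 2.2, and a failure probability $\varepsilon$. Put $\lambda_0=\log(80/\varepsilon)$.

1. *(Fold 1.)* Let $(\check w_k)$ minimize $\sum_i\Psi(y_i-x_i^\top w_k')$ over all $w'_k=\beta'+\delta_k'$ such that $\|\beta'\|_0\le s$, $\|\delta_k'\|_1\le h$, and each $\delta_k'$ has first coordinate zero. Let $\check\alpha$ be the common first coordinate of the $\check w_k$.

2. *(Fold 2.)* Put $\check\epsilon_i=y_i-x_i^\top\check w_k$. For $\|\xi\|_2\le1$, take the level-$\lambda$ balancing vectors for $b_i=\xi$, $H_i=\psi'(\check\epsilon_i)x_ix_i^\top$ and the families $\mathcal T_1,\mathcal T_2$. Define
$$
T_\lambda(\xi)=\frac1N\sum_ig_i^\top x_i\,\psi(\check\epsilon_i),\qquad \hat\alpha_1=\check\alpha+T_{\lambda_0}(\mathbf e_1).
$$

3. *(Fold 3.)* Let $\hat\Sigma$ be the tuple of matrices $n^{-1}\sum_i x_i^{(k)}(x_i^{(k)})^\top$, one for each study. Let $\tilde\Sigma$ minimize $\|\tilde\Sigma-\hat\Sigma\|_*$ over tuples of symmetric matrices of operator norm at most $M$. Put $\Xi=\{\tilde\Sigma_ka/M:k\le K,\ a\in\mathcal N_{2t}\}$ and $\lambda_1=\lambda_0+\log|\Xi|$. With a constant $C_\star$ fixed in the proof, let
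$$
\hat\Delta\in\arg\min_{\Delta\in C_\star\rho\mathcal B}\ \max_{\xi\in\Xi}|T_{\lambda_1}(\xi)-\xi^\top\Delta| .
$$

4. *(Fold 4.)* Let $(d_k,Z_k)$ be the design matrix of study $k$. Let $\hat\theta_k$ minimize $\|Z_k^\top(d_k-Z_k\theta)\|_\infty$ over $t$-sparse $\theta$, and put $\hat v_i=d_i-z_i^\top\hat\theta_k$. Given vectors $\hat w_k$ with common first coordinate $\hat\alpha_0$, put $\hat\epsilon_i=y_i-x_i^\top\hat w_k$. Let $\hat q_k$ and $\hat\sigma_k^2$ be the averages of $\psi'(\hat\epsilon_i)$ and $\hat v_i^2$ in study $k$. Define
$$
\hat\alpha=\hat\alpha_0+\frac1{\hat JN}\sum_i\hat v_i\{\psi(\hat\epsilon_i)-z_i^\top g_i\},\qquad \hat J=\frac1K\sum_k\hat q_k\hat\sigma_k^2. \tag{5}
$$
The estimator $\hat\alpha_2$ is (5) with $\hat w_k=\check w_k$ and the level-$\lambda_0$ balancing vectors for $b_i=z_i\psi(\hat\epsilon_i)$, $H_i=z_iz_i^\top$ and $\mathcal T_2$ in dimension $p-1$. The estimator $\hat\alpha_3$ is (5) with $\hat w_k=\check w_k+\hat\Delta$ and $g_i=0$.

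The output is the $\hat\alpha_j$ with the smallest $R_j$, where $j=3$ is omitted if $\zeta>\rho$.

### 2.2 Theory on Estimation Error

Fix $\tau\in(0,1)$ and a constant $M\ge2+|\Phi^{-1}(\tau)|$, where $\Phi$ is the standard normal distribution function. Let $\Theta(s,t,h)$ be the class of models (1) that satisfy the following conditions.

**Condition 1.** We have $\|\beta\|_0\le s$ and $\|\delta_k\|_1\le h$, and every $\delta_k$ has first coordinate zero.

**Condition 2.** We have $x_i^{(k)}\sim N(0,\Sigma_k)$, the eigenvalues of $\Sigma_k$ lie in $[1/M,M]$, and (2) holds.

**Condition 3.** The error $\epsilon_i^{(k)}$ is independent of $x_i^{(k)}$, has $\tau$-th quantile zero, and satisfies $\mathbb P(|\epsilon_i^{(k)}|\le M)\ge1/M$.

The covariance matrices and the error laws are unknown and may all differ. With independent errors, the density-weighted projection of Bai et al. reduces to (2).

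**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $c_0,C>0$, depending only on $(M,\varepsilon)$, with the following property. If $\rho\vee\eta\le c_0$, $K\le p$ and $h\le L^{-1/2}$, then the output $\hat\alpha$ of Algorithm 1 satisfies*

$$
\sup_{\Theta(s,t,h)}\mathbb P\big(|\hat\alpha-\alpha|>CR\big)\le\varepsilon .
$$

**Remark 1.** The theorem allows $s>n$, so that no single study need be able to estimate $\beta$. The restriction on $h$ says that $\zeta^2\le n^{-1/2}$, which is weaker than (3).

We now turn to the lower bound. Put $\iota=L^{-1/2}$ if

$$
t\,\big(1\vee\sqrt{K/L}\big)<s<t\,\big(K\wedge p^{\nu}\sqrt K\big), \tag{6}
$$

and $\iota=1$ otherwise.

**Theorem 2.** *For every $\nu\in(0,1)$ there are $c,p_0>0$, depending only on $\nu$, with the following property. Suppose that $p\ge p_0$, $s^2\vee Kt^2\le p^{1-\nu}$, $\rho\vee\eta\le1$ and $h\le L^{-1/2}$. Put*

$$
\underline R=N^{-1/2}+\min(\eta^2,\zeta^2)+\iota\min\Big(\rho^2,\frac{\eta^2}{\sqrt K}\Big)+\min\{\rho^2,\ \eta^2,\ \eta\rho(\eta+\rho)\}.
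$$

*Then $\underline R\ge\iota R$, and*

$$
\inf_{\hat\alpha}\sup_{\Theta(s,t,h)}\mathbb P\big(|\hat\alpha-\alpha|\ge c\underline R\big)\ge\frac25 .
$$

*This already holds with Gaussian errors. The last two terms of $\underline R$ arise from models with no parameter shift and no residual shift.*

Under the assumptions of both theorems, $R$ is thus the minimax rate whenever (6) fails. If $K,s,t,p$ grow as fixed powers of $n$, a small $\nu$ avoids (6) unless $s$ and $t\sqrt K$ have the same exponent. The three shifts affect the rate differently.

- **(Parameter Shift)** Its cost is $\min(\zeta^2,\eta^2)$. This does not decrease as sources are added, even though they all have exactly the same $\alpha$.
- **(Residual Shift)** Within Condition 3 it affects only constants. Cauchy errors are allowed, and so is a density that vanishes at the quantile. This relies on the independence of errors and covariates.
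- **(Covariate Shift)** For identically distributed studies, the theorems with one study of size $N$ give the rate $N^{-1/2}+(s\wedge t)L/N$. Under covariate shift, with $h=0$ and $\eta^{-2}\le K\le\eta^{-4}$, the rate $R$ has the five phases in Table 1.

**Table 1.** Order of $R-N^{-1/2}$.

| Range of $s$ | Order |
|---|---|
| $s\le t\sqrt K$ | $sL/N$ |
| $t\sqrt K\le s\le n/L$ | $t\sqrt K\,L/N$ |
| $n/L\le s\le Kt$ | $(tL/n)\sqrt{sL/N}$ |
| $Kt\le s\le Kt/\eta$ | $(sL/N)\sqrt{tL/n}$ |
| $s\ge Kt/\eta$ | $tL/n$ |

**Remark 2.** The proof of Theorem 2 builds on the sparse Gaussian mixtures of Ren et al. (2015) and Cai and Guo (2017), and adds two constructions. For the $\sqrt K$ term, each study is confounded through its own small part of the hidden support of $\beta$. For the third-order terms, confounding runs along a path with three weak links: from $d$ to a study-specific direction, from there to a shared direction, and from there to $y$. Third-order remainders involving the covariate law are familiar in upper bounds for higher-order influence functions (Robins et al., 2008). In the present model, Theorem 2 shows that no estimator removes them.

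## 3 Confidence Intervals with Knowledge Transfer

Call an interval *honest* if it covers $\alpha$ with probability at least $1-\varepsilon$ throughout $\Theta(s,t,h)$.

**Corollary 1.** *Fix $\varepsilon\le0.1$, and consider a sequence of problems satisfying the assumptions of Theorems 1 and 2. Honest intervals of worst-case expected length $O(N^{-1/2})$ exist if each problem satisfies one of the following, with uniform constants:*

1. $tL\lesssim\sqrt{n/K}$;
2. $h\lesssim(KL)^{-1/2}$ *and* $sL\lesssim\sqrt N$;
3. $h\lesssim(KL)^{-1/2}$, $\ tL\lesssim\sqrt n$, $\ tL\sqrt{sL}\lesssim n$ *and* $sL\sqrt{tL}\lesssim\sqrt{nN}$.

*If (6) fails along the sequence, this requirement is also necessary.*

The second case is (3) with $O$ in place of $o$. In our class, the first growth condition of Bai et al. therefore suffices for root-$N$ length, and the restriction $K=o(n^{1/3})$ is unnecessary. When the projections are too dense for the other two cases and (6) fails, the order in (3) cannot be improved.

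The third case goes beyond (3), since it permits $sL\gg\sqrt N$. Its requirement $tL\lesssim\sqrt n$ is the one that a single study needs for its own root-$n$ inference, although the interval is $\sqrt K$ times shorter. Its last two requirements come from the third-order terms.

## 4 Discussion

Algorithm 1 serves to establish attainability. It takes exponential time, it uses $(s,t,h,M)$, and it gives conservative intervals rather than a normal limit. We do not know whether $R_3$ is attainable in polynomial time.

The exact logarithmic factor inside the window (6) remains open. So does the rate for heteroscedastic errors, for which Theorem 2 gives only a lower bound.

## 5 Supplementary Materials

In Sections 5.1–5.2, constants depend only on $(M,\varepsilon)$, and $c_0$ is chosen last. Since $tL\ge1$, a small $c_0$ also makes $n$ large. An event is *likely* if its probability, conditionally on the other folds in use, is at least $1-\varepsilon/20$. We intersect fewer than twenty likely events.

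### 5.1 Auxiliary Results

We use Bernstein's inequality in the following form. If adapted variables $X_1,\dots,X_N$ have conditional $\psi_1$-norms at most $C$, and $1\le\lambda\le N$, then with probability at least $1-2e^{-\lambda}$,

$$
\Big|\frac1N\sum_i\{X_i-\mathbb E(X_i\mid\text{past})\}\Big|\le C'\sqrt{\lambda/N}. \tag{7}
$$

The score satisfies $|\psi|\le1$, $0<\psi'\le1$, $|\psi''|\le1$ and $\psi'(a+b)\ge\psi'(a)e^{-2|b|}$. After differencing, $\mathbb P(|\epsilon|\le\sqrt2M)\ge M^{-2}$, so $\mathbb E\psi'(\epsilon)\ge c$. By Cauchy–Schwarz,

$$
\mathbb E\big[e^{-2|x^\top D|}(x^\top u)^2\big]\ge(\mathbb E|x^\top u|)^2/\mathbb Ee^{2|x^\top D|}.
$$

Hence, in every study and for all $\|D\|_2\le6$,

$$
\mathbb E\psi'(\epsilon+x^\top D)\ge c,\qquad \mathbb E[\psi'(\epsilon+x^\top D)xx^\top]\succeq cI. \tag{8}
$$

**Lemma 1 (balancing).** *Let $(b_i,H_i)$, $i\le N$, be independent pairs of a vector and a symmetric matrix. Suppose that $\mathbb EH_i\succeq c_1I$, $\|u^\top b_i\|_{\psi_1}\le C_1$ and $\|u^\top H_iu'\|_{\psi_1}\le C_1$ for all unit vectors $u,u'$. Let $\mathcal T_j$ be one or two finite symmetric families of sequences $(u_1,\dots,u_N)$ in the unit ball. Let $\lambda\ge1$ and $\ell_j:=\lambda+\log|\mathcal T_j|\le N$. Then there are vectors $g_i$ with $\|g_i\|_2\le C_1/c_1$, computed from the earlier pairs, such that with probability at least $1-2e^{-\lambda}$,*

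$$
\max_{u\in\mathcal T_j}\Big|\frac1N\sum_iu_i^\top(b_i-H_ig_i)\Big|\le C\sqrt{\ell_j/N}\quad\text{for each }j .
$$

*The rule depends on the laws of the pairs only through $(c_1,C_1)$.*

*Proof.* There are $c',C'$ such that $X=u^\top(b_i-H_ig)$ satisfies $\mathbb Ee^{\gamma X}\le1+\gamma\mathbb EX+C'\gamma^2$ whenever $\|u\|_2\le1$, $\|g\|_2\le C_1/c_1$ and $0\le\gamma\le c'$. Put $\gamma_j=c'\sqrt{\ell_j/N}$ and $S_i(u)=\sum_{l\le i}u_l^\top(b_l-H_lg_l)$. Define

$$
F_i=\sum_j\frac1{|\mathcal T_j|}\sum_{u\in\mathcal T_j}e^{\gamma_jS_i(u)-C'\gamma_j^2i},\qquad
a_i=\sum_j\frac{\gamma_j}{|\mathcal T_j|}\sum_{u\in\mathcal T_j}e^{\gamma_jS_{i-1}(u)-C'\gamma_j^2i}\,u_i .
$$

Choose $g_i=(C_1/c_1)a_i/\|a_i\|_2$, or $g_i=0$ if $a_i=0$. Since $\|\mathbb Eb_i\|_2\le C_1$, we have $a_i^\top\{\mathbb Eb_i-(\mathbb EH_i)g_i\}\le0$. Using $1+C'\gamma_j^2\le e^{C'\gamma_j^2}$, we obtain $\mathbb E(F_i\mid\text{past})\le F_{i-1}$.

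Thus $\mathbb EF_N\le2$, and $F_N\le e^\lambda$ with probability at least $1-2e^{-\lambda}$. On this event, $\gamma_jS_N(u)\le\ell_j+C'\gamma_j^2N$ for all $u\in\mathcal T_j$. Symmetry of $\mathcal T_j$ gives the absolute value. ∎

**Lemma 2.** *In any one fold, it is likely that $\|\hat\Sigma-\Sigma\|_*\le C(\eta+\rho)$.*

*Proof.* By (4), the norm is at most four times the maximum of $K^{-1}\sum_ka_k^\top(\hat\Sigma_k-\Sigma_k)u$ over $u\in\mathcal N_s$ and $a_1,\dots,a_K\in\mathcal N_{2t}$. Each such quantity is an average of $N$ independent centered sub-exponential variables. The logarithm of their number is at most $C(s+Kt)L=CN(\rho^2+\eta^2)$. Apply (7) and a union bound. ∎

### 5.2 Proof of Theorem 1

**Step 1: the pilot.** For a tuple $D=(D_k)$, write $\|D\|_K^2=K^{-1}\sum_k\|D_k\|_2^2$. A bar denotes the average over $k$. Put $\Delta_k=w_k-\check w_k$ and $r=C_2(\rho+\zeta)$, with $C_2$ a large constant. Since $\zeta^2\le\eta$, we may assume $r\le1$. We show that the following is likely:

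$$
\|\Delta\|_K\le r,\qquad \Delta_k=\Delta^\circ+\phi_k,\qquad \Delta^\circ\in rU_{2s},\qquad \|\phi_k\|_1\le4h,\qquad \mathbf e_1^\top\phi_k=0. \tag{9}
$$

The error of any feasible point, multiplied by any number in $[0,1]$, has the form $D_k=D'+\phi'_k$. Here $D'$ is supported on a set $S$ with $|S|\le2s$, $\|\phi_k'\|_1\le2h$, and $\mathbf e_1^\top\phi_k'=0$. Rewrite this as

$$
D_k=\bar D_S+(\phi_k'-\bar\phi'_S),\qquad\text{where }\ \|\bar D_S\|_2\le\|D\|_K.
$$

So if $\|D\|_K\le r$, then $D$ belongs to the set $\mathcal D$ of tuples that have the decomposition in (9). Every such tuple has $\|D_k\|_2\le5$.

Let $G(D)=N^{-1}\sum_i\{\Psi(\epsilon_i+x_i^\top D_k)-\Psi(\epsilon_i)\}$. Since $\mathbb E[x\psi(\epsilon)]=0$, Taylor's formula and (8) give $\mathbb EG(D)\ge c\|D\|_K^2$ on $\mathcal D$.

The loss $\Psi$ is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), together with the symmetry of the $x_i$, give

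$$
\mathbb E\sup_{\mathcal D}|G-\mathbb EG|\le4\,\mathbb E\sup_{\mathcal D}\Big|\frac1N\sum_ix_i^\top D_k\Big|\le C(r\rho+\zeta^2).
$$

The last inequality uses $\|\Delta^\circ\|_1\le\sqrt{2s}\,r$ and the Gaussian maximal inequality, for the pooled mean and for the mean of each study.

For large $C_2$, it is therefore likely that $G(D)>0$ for all $D\in\mathcal D$ with $\|D\|_K=r$. On the other hand, $G$ is convex, $G(0)=0$ and $G(\Delta)\le0$. If $\|\Delta\|_K>r$, rescaling $\Delta$ to norm $r$ gives a contradiction. This proves (9), on which we now condition.

**Step 2: linear functionals.** Fix $\|\xi\|_2\le1$ and $1\le\lambda\le N/2$. We claim that with probability at least $1-4e^{-\lambda}$,

$$
|T_\lambda(\xi)-\xi^\top\bar\Delta|\le C\big(\sqrt{\lambda/N}+\rho^2+\zeta^2\big). \tag{10}
$$

We have $\check\epsilon_i=\epsilon_i+x_i^\top\Delta_k$ and

$$
T_\lambda(\xi)-\xi^\top\bar\Delta=\frac1N\sum_ig_i^\top x_i\{\psi(\check\epsilon_i)-\psi'(\check\epsilon_i)x_i^\top\Delta_k\}-\frac1N\sum_i\Delta_k^\top(\xi-H_ig_i).
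$$

The expression in braces differs from $\psi(\epsilon_i)$ by at most $(x_i^\top\Delta_k)^2/2$. Each summand of the first average thus has conditional mean at most $C\|\Delta_k\|_2^2$ in absolute value. It is also conditionally a product of two sub-Gaussian variables. By (7), the first average is at most $C(r^2+\sqrt{\lambda/N})$ in absolute value.

Lemma 1 applies to the second average, by (8) and the bounds $\log|\mathcal T_1|\le CsL$ and $\log|\mathcal T_2|\le2KL$. The constant sequence $\Delta^\circ$ lies in $2r\operatorname{conv}(\mathcal T_1)$, and the sequence of the $\phi_k$ lies in $4h\operatorname{conv}(\mathcal T_2)$. The second average is therefore bounded in absolute value by

$$
Cr\big(\rho+\sqrt{\lambda/N}\big)+Ch\big(\sqrt{L/n}+\sqrt{\lambda/N}\big).
$$

Since $r,h\le1$, this proves (10). As $\mathbf e_1^\top\bar\Delta=\alpha-\check\alpha$, it is likely that $|\hat\alpha_1-\alpha|\le CR_1$.

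**Step 3: the refit.** Assume $\zeta\le\rho$, which is equivalent to $h\le\rho\sqrt{s/K}$. By (9), $\|\bar\Delta\|_2\le C\rho$ and $\|\bar\Delta\|_1\le C\sqrt s\,\rho$. The set $\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt s\}$ is contained in $2\mathcal B$ (Plan and Vershynin, 2013, Lemma 3.1). We can thus fix $C_\star$ so that $\bar\Delta\in C_\star\rho\mathcal B$.

The set $\Xi$ is independent of Fold 2, and $\log|\Xi|\le CtL$ because $K\le p$. Hence $\sqrt{\lambda_1/N}\le C\eta/\sqrt K$. By a union bound, it is likely that (10) holds with $\lambda=\lambda_1$ for all $\xi\in\Xi$.

Put $D=\bar\Delta-\hat\Delta\in2C_\star\rho\mathcal B$. The definition of $\hat\Delta$ and (4) give

$$
\max_k\|\tilde\Sigma_kD\|_{(2t)}\le C\big(\eta/\sqrt K+\rho^2\big).
$$

Let $\hat\Sigma'$ be the analogue of $\hat\Sigma$ in Fold 4. Lemma 2, applied to Folds 3 and 4, and the definition of $\tilde\Sigma$ give $\|\hat\Sigma'-\tilde\Sigma\|_*\le C(\eta+\rho)$. Consequently,

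$$
\frac1K\sum_k\|\hat\Sigma_k'D\|_{(2t)}\le C\big(\eta/\sqrt K+\eta\rho+\rho^2\big). \tag{11}
$$

**Step 4: the orthogonal score.** Let $v_k=d_k-Z_k\theta_k$. By (7) and $K\le p$, it is likely that $\|Z_k^\top v_k\|_\infty\le C\sqrt{nL}$ for all $k$. It is also likely that $\|Z_ka\|_2^2\ge n\|a\|_2^2/(2M)$ for all $k$ and all $2t$-sparse $a$. Indeed, for $n\ge CtL$ this fails in one study with probability at most $2e^{-cn}$ (Vershynin, 2018, Theorem 4.6.1, with a union bound over supports).

Put $a_k=\theta_k-\hat\theta_k$. The definition of $\hat\theta_k$ gives the first bound below. The others follow from $\|Z_ka_k\|_2^2\le\|a_k\|_1\|Z_k^\top Z_ka_k\|_\infty$ and the sparsity of $a_k$:

$$
\frac{\|Z_k^\top Z_ka_k\|_\infty}n\le C\sqrt{\frac Ln},\qquad \|a_k\|_2\le C\eta,\qquad \|a_k\|_1\le C\sqrt t\,\eta,\qquad \frac{\|Z_ka_k\|_2^2}n\le C\eta^2. \tag{12}
$$

For either choice of $\hat w_k$, put $D_k=w_k-\hat w_k$, so that $\|D_k\|_2\le6$. In study $k$, let $q_k=\mathbb E\psi'(\hat\epsilon_i)$ and $\sigma_k^2=\mathbb Ev_i^2$. By (8), $J:=K^{-1}\sum_kq_k\sigma_k^2\ge c$.

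The residual $\hat\epsilon_i$ equals $(\alpha-\hat\alpha_0)v_i$ plus a function of $(z_i,\epsilon_i)$, and $v_i$ is Gaussian and independent of $(z_i,\epsilon_i)$. Gaussian integration by parts gives the exact identity

$$
\mathbb E\big[v_i\{\psi(\hat\epsilon_i)-z_i^\top g_i\}\mid\text{past}\big]=(\alpha-\hat\alpha_0)q_k\sigma_k^2 .
$$

By (7), the average of these variables is likely to be within $CN^{-1/2}$ of $(\alpha-\hat\alpha_0)J$.

Next, $\hat v_i=v_i+z_i^\top a_k$, so (12) and the bound on $Z_k^\top v_k$ give $|\hat\sigma_k^2-\|v_k\|_2^2/n|\le C\eta^2$. The variables $\hat q_k\|v_k\|_2^2/n$ are independent, with means $q_k\sigma_k^2+O(1/n)$ and variances $O(1/n)$. It is therefore likely that $|\hat J-J|\le C(N^{-1/2}+\eta^2)\le J/2$. Substituting in (5),

$$
|\hat\alpha-\alpha|\le C\big(N^{-1/2}+\eta^2|\alpha-\hat\alpha_0|+|\Lambda|\big),\qquad \Lambda=\frac1N\sum_iz_i^\top a_k\{\psi(\hat\epsilon_i)-z_i^\top g_i\}. \tag{13}
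$$

*The estimator $\hat\alpha_2$.* Here $\Lambda=N^{-1}\sum_ia_k^\top(b_i-H_ig_i)$. By (12), the sequence of the $a_k$ lies in $C\sqrt t\,\eta\operatorname{conv}(\mathcal T_2)$. Lemma 1 gives $|\Lambda|\le C\sqrt t\,\eta\sqrt{L/n}=C\eta^2$. Thus $|\hat\alpha_2-\alpha|\le CR_2$.

*The estimator $\hat\alpha_3$, when $\zeta\le\rho$.* Here $D_k=\Delta_k-\hat\Delta=D+(\phi_k-\bar\phi)$. Moreover $K^{-1}\sum_k\|D_k\|_2^2\le C\rho^2$ and $|\alpha-\hat\alpha_0|\le C\rho$.

Let $m_k(b)=\mathbb E\psi(\epsilon^{(k)}+b)$. Symmetry gives $m_k(0)=0$, and $|m_k'|,|m_k''|\le1$. Split

$$
\psi(\hat\epsilon_i)=\{\psi(\hat\epsilon_i)-m_k(x_i^\top D_k)\}+\{m_k(x_i^\top D_k)-m_k'(0)x_i^\top D_k\}+m_k'(0)x_i^\top D_k,
$$

and let $\Lambda_1,\Lambda_2,\Lambda_3$ be the corresponding parts of $\Lambda$.

The $a_k$ depend only on the covariates. Given these, $\Lambda_1$ is centered with variance at most $C\eta^2/N$, so $|\Lambda_1|\le CN^{-1/2}$ is likely.

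By Cauchy–Schwarz and (12),

$$
|\Lambda_2|\le C\eta\cdot\frac1K\sum_k\Big(\frac1n\sum_{i\text{ in study }k}(x_i^\top D_k)^4\Big)^{1/2}.
$$

The last average has expectation at most $C\rho^2$, so $|\Lambda_2|\le C\eta\rho^2$ is likely.

Finally, $\phi_k-\bar\phi$ has first coordinate zero and $\ell_1$-norm at most $8h$. By (11) and (12),

$$
|\Lambda_3|\le\frac{C\eta}K\sum_k\|\hat\Sigma'_kD\|_{(2t)}+8h\max_k\frac{\|Z_k^\top Z_ka_k\|_\infty}n\le C\Big(\frac{\eta^2}{\sqrt K}+\eta^2\rho+\eta\rho^2+\zeta^2\Big).
$$

Now (13) gives $|\hat\alpha_3-\alpha|\le CR_3$. If $\zeta>\rho$, then $R_1\le2R_3$, so omitting $\hat\alpha_3$ costs only a constant. ∎

### 5.3 Proof of Theorem 2

The inequality $\underline R\ge\iota R$ follows from $a\wedge(b+c)\le a\wedge b+a\wedge c$. It suffices to prove the lower bound for each of the four terms of $\underline R$. Put

$$
\gamma=\sqrt\nu/10,\qquad \omega=\tfrac12\{\exp(6p^{-\nu/2})-1\}^{1/2},
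$$

and choose $p_0\ge9$ so that $\omega\le1/20$.

**Reduction.** In study $k$, let

$$
z\sim N(0,\Gamma_k),\qquad d=z^\top\theta_k+v,\qquad y=z^\top b_k+\epsilon, \tag{14}
$$

where $z,v,\epsilon$ are independent centered Gaussians and the variances of $v,\epsilon$ make $\operatorname{Var}d=\operatorname{Var}y=1$. In all constructions, $\|\Gamma_k-I\|_{\rm op}$, $\|\theta_k\|_2$ and $\|b_k\|_2$ are at most $\gamma$. The covariance matrix of $(d,z,y)$ then has eigenvalues in $[1/2,3/2]$. The parameters will be random, but the error variance $\varsigma_k^2\le1$ will not be.

Let $Q$ be the resulting mixture law of all the data. Let $P_\kappa$ be the law under which the observations are i.i.d., $(d,y)$ is standard bivariate normal with correlation $\kappa$, and $z\sim N(0,I)$ is independent of $(d,y)$. We claim that

$$
\mathrm{TV}(Q,P_\kappa)\le\tfrac1{10}\quad\Longrightarrow\quad\inf_{\hat\alpha}\sup_{\Theta(s,t,h)}\mathbb P(|\hat\alpha-\alpha|\ge\kappa)\ge\tfrac25. \tag{15}
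$$

Replace $y$ by $y-\kappa d-\varsigma_k\Phi^{-1}(\tau)$. This turns $Q$ into a mixture $Q_-$ of models with $\alpha=-\kappa$ that satisfy Condition 3. They belong to $\Theta(s,t,h)$, because our constructions use $t$-sparse projections, admissible contrasts, and a common part of the $b_k$ that is $(s-1)$-sparse.

Under the image of $P_\kappa$, the variables $d,z,y$ are independent, so this image is invariant under $d\mapsto-d$. The same reflection turns $Q_-$ into a mixture $Q_+$ over $\Theta(s,t,h)$ with $\alpha=\kappa$. Hence $\mathrm{TV}(Q_-,Q_+)\le1/5$, and Le Cam's two-point argument gives (15).

**Two Gaussian calculations.** Let $z$ and $W$ be jointly Gaussian, each with identity covariance, with cross-covariance $A$ and $\|A\|_{\rm op}<1$. Let $\mathcal L_A$ be their likelihood ratio with respect to independence. Then, under independence,

$$
\mathbb E[\mathcal L_A\mathcal L_{A'}]=\det(I-A^\top A')^{-1}. \tag{16}
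$$

Indeed, for joint covariances $I+E$ and $I+E'$, the Gaussian integral equals $\det(I-EE')^{-1/2}$. Here $EE'$ is block diagonal, with blocks $AA'^\top$ and $A^\top A'$.

Next, take at least $p/3$ coordinates and an integer $m\le\sqrt p$, and form $m$ disjoint blocks of equal size at least $p/(6m)$. Choose one coordinate uniformly from each block and give it the value $m^{-1/2}$. Let $\pi_m$ be the law of this unit vector. For two independent draws $u,u'$, the number $H=m\,u^\top u'$ of blocks in which they agree is binomial, so

$$
\mathbb Ee^{\nu LH/2}\le\exp(6m^2p^{\nu/2-1}). \tag{17}
$$

**Lemma 3 (hiding a direction).** *Given $u\sim\pi_m$, let $(z_i,W_i)$ be independent centered Gaussian vectors with $\operatorname{Cov}(z_i)=I$ and $\operatorname{Cov}(z_i,W_i)=uc_i^\top$. Suppose that $c_i$ and $\operatorname{Cov}(W_i)\succeq I/2$ do not depend on $u$, that $\|c_i\|_2\le1/2$, and that $\sum_i\|c_i\|_2^2\le\nu mL/8$. Take $J$ independent experiments of this kind, where $Jm^2\le p^{1-\nu}$. Replacing all the $z_i$ by independent standard Gaussian vectors changes the mixture law by at most $\omega$ in total variation.*

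*Proof.* Put $r_i^2=c_i^\top\operatorname{Cov}(W_i)^{-1}c_i\le2\|c_i\|_2^2\le1/2$. By (16) and (17), one experiment has

$$
1+\chi^2=\mathbb E\prod_i(1-r_i^2u^\top u')^{-1}\le\mathbb E\exp\Big(4u^\top u'\sum_i\|c_i\|_2^2\Big)\le\exp(6m^2p^{\nu/2-1}).
$$

Multiply over the $J$ experiments and use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

**The parametric term.** Take $\Gamma_k=I$, $\theta_k=b_k=0$ and $\kappa=\gamma^2N^{-1/2}$. The divergence $\mathrm{KL}(P_\kappa\|Q)$ is $-\frac N2\log(1-\kappa^2)\le N\kappa^2$. Pinsker's inequality gives $\mathrm{TV}(Q,P_\kappa)\le\gamma^2$.

**The parameter shift term.** Take $\Gamma_k=I$, and $\theta_1=b_1=0$ in the target. For the sources, draw independent $u_k\sim\pi_t$ and put

$$
\theta_k=\gamma\eta\,u_k,\qquad b_k=\gamma\,(\eta\wedge h/\sqrt t)\,u_k .
$$

Then $\|b_k\|_1\le h$, and every source has $\operatorname{Cov}(d,y)=\kappa:=\gamma^2(\eta^2\wedge\zeta^2)$.

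Lemma 3 applies to the sources with $W=(d,y)$, since $\sum_i\|c_i\|_2^2\le2\gamma^2tL$ in each. As $\kappa\le\gamma^2n^{-1/2}$, Pinsker's inequality bounds the contribution of the target by $\gamma^2$. Thus $\mathrm{TV}(Q,P_\kappa)\le\omega+\gamma^2\le1/10$.

**The third-order terms.** Split $z$ into $z_A$ and $z_B$, each with at least $p/3$ coordinates. Independently draw $u_0\sim\pi_{s-1}$ on $A$ and $u_1,\dots,u_K\sim\pi_t$ on $B$. Put

$$
b_k=\gamma\rho\,u_0,\qquad \theta_k=\gamma\eta\,u_k,\qquad \Gamma_k=I+\gamma\mu\,(u_0u_k^\top+u_ku_0^\top),\qquad \mu=\min\{\eta\vee\rho,\ \rho/\eta,\ \eta/\rho\}.
$$

In every study,

$$
\operatorname{Cov}(d,y)=\theta_k^\top\Gamma_kb_k=\gamma^3\min\{\eta\rho(\eta\vee\rho),\ \rho^2,\ \eta^2\}=:\kappa .
$$

Both $z_A$ and $z_B$ have identity covariance, and

$$
\operatorname{Cov}\big(z_A,(z_B,d,y)\big)=u_0\,(\gamma\mu u_k^\top,\ \gamma^2\eta\mu,\ \gamma\rho),\qquad
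\operatorname{Cov}\big(z_B,(z_A,d,y)\big)=u_k\,(\gamma\mu u_0^\top,\ \gamma\eta,\ \gamma^2\rho\mu).
$$

Thus the law of $(z_A,d,y)$ does not involve $u_k$, and the law of $(z_B,d,y)$ does not involve $u_0$. Note also that $\eta\mu\le\rho$ and $\rho\mu\le\eta$. We apply Lemma 3 twice, in an order that depends on the case.

Suppose first that $\rho\le\eta$, so that $\mu\le\eta$. Condition on $u_0$ and apply the lemma to $z_B$, with $J=K$ and $m=t$. In each study $\sum_i\|c_i\|_2^2\le3\gamma^2tL$, so $z_B$ may be replaced by independent noise. Then apply the lemma to $z_A$ in the pooled sample, with $J=1$ and $m=s-1$. Now $\sum_i\|c_i\|_2^2\le2\gamma^2sL$, so $z_A$ may be replaced as well.

Suppose next that $\eta<\rho$, so that $\mu\le\rho$. Condition on $u_1,\dots,u_K$ and replace $z_A$ first, using $\sum_i\|c_i\|_2^2\le3\gamma^2sL\le6\gamma^2(s-1)L$. Then replace $z_B$, using $\sum_i\|c_i\|_2^2\le2\gamma^2tL$ in each study.

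Since $6\gamma^2\le\nu/8$, all these applications are valid. In both cases the final law is $P_\kappa$, so $\mathrm{TV}(Q,P_\kappa)\le2\omega\le1/10$.

**The $\sqrt K$ term.** Take $\Gamma_k=I$. Let $t'=t\wedge(s-1)$, let $q$ be an integer with $1\le q\le(s-1)/t'$, and let $0<\ell\le L$. Draw $u\sim\pi_m$ with $m=t'q$, and arrange its blocks in $t'$ groups of $q$.

Let $b_k=b$ equal $\gamma\sqrt{L/N}$ on the support of $u$ and zero elsewhere. Each study selects one block from each group. Its vector $\theta_k$ equals $\gamma\sqrt{\ell/n}$ at the $t'$ support points of $u$ in the selected blocks, and zero elsewhere. Then

$$
\kappa:=\theta_k^\top b=\gamma^2\,\frac LN\,t'\sqrt{K\ell/L}. \tag{18}
$$

Mark an independent copy of the parameters with primes. Both $\theta_k^\top b'$ and $b^\top\theta_k'$ lie in $[0,\kappa]$. After whitening $(d,y)$, the determinant in (16) for one observation is

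$$
\frac{(1-\theta_k^\top\theta_k')(1-b^\top b')-(\kappa-\theta_k^\top b')(\kappa-b^\top\theta_k')}{1-\kappa^2}\ \ge\ 1-2(\theta_k^\top\theta_k'+b^\top b').
$$

Its reciprocal is at most $\exp\{4(\theta_k^\top\theta_k'+b^\top b')\}$. Let $H$ count the blocks in which $u$ and $u'$ agree. Let $V$ count the pairs (study, block) for which the block is one of these and the study selects it in both copies. Then

$$
1+\chi^2(Q,P_\kappa)\le\mathbb E\exp(4\gamma^2\ell V+4\gamma^2LH).
$$

We use two selection rules.

*(a) Random selection.* The selections are independent and uniform, and $\ell=L\wedge\log(1+q^2L/K)$. Given $u,u'$, a group with $H_j$ agreements contributes an independent Bernoulli$(H_j/q^2)$ variable to $V$ for each study. Since $(1+x)^{4\gamma^2}-1\le4\gamma^2x$ for $x\ge0$,

$$
\mathbb E\big(e^{4\gamma^2\ell V}\mid u,u'\big)\le\exp\{KH(e^{4\gamma^2\ell}-1)/q^2\}\le e^{4\gamma^2LH}.
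$$

*(b) Cyclic selection.* Here $q\le K$, study $k$ selects block $k$ modulo $q$ in each group, and $\ell=qL/(2K)$. Then $V\le2KH/q$, so $\ell V\le LH$.

Under either rule, $1+\chi^2\le\mathbb Ee^{8\gamma^2LH}$. Since $8\gamma^2\le\nu/2$ and $m\le s$, (17) gives $\mathrm{TV}(Q,P_\kappa)\le\omega$.

It remains to compare (18) with $B:=\min(\rho^2,\eta^2/\sqrt K)=\min(s,t\sqrt K)L/N$.

- If $s\le t$, rule (b) with $q=1$ gives $\kappa\gtrsim sL/N\ge B$.
- If $s\ge Kt$, use rule (b) with $q=K\wedge\lfloor(s-1)/t'\rfloor\ge K/4$. As $t'\ge t/2$, we get $\kappa\gtrsim t\sqrt KL/N\ge B$.
- If $t<s<Kt$, use rule (a) with $q=\lfloor(s-1)/t\rfloor\ge s/(4t)$. With $x=s/(t\sqrt K)$,
$$
\frac\kappa B\gtrsim\frac{\{L\wedge\log(1+x^2L)\}^{1/2}}{\sqrt L\,(x\wedge1)} .
$$
The right side is $\gtrsim1$ if $x^2L\le1$ or $x\ge p^\nu$, and it is always $\gtrsim L^{-1/2}$.

Hence $\kappa\gtrsim\iota B$. Applying (15) to the construction with the largest $\kappa$ proves the bound. In the last two constructions all studies have the same regression vector and the same error law, which proves the final assertion. ∎

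### 5.4 Proof of Corollary 1

The three cases state that $R_2$, $R_1$ and $R_3$, respectively, are $O(N^{-1/2})$. By Theorem 1, the interval $[\hat\alpha-CR,\hat\alpha+CR]$ is honest, which gives sufficiency.

For necessity, take $Q_\pm$ from the proof of Theorem 2, with $\kappa\gtrsim\underline R\ge R$. Under $Q_-$, an honest interval contains $-\kappa$ with probability at least $0.9$, and it contains $\kappa$ with probability at least $0.9-1/5$. It therefore contains both with probability at least $0.6$. Its worst-case expected length is at least $1.2\kappa\gtrsim R$. ∎
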